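# BALANCED ONE-BIT HASHING FOR THE LAPLACIAN KERNEL WITH NEAR-OPTIMAL ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-bit hashes let a kernel machine replace kernel evaluations by XOR operations. The Laplacian hash of Jiménez, Elizalde and Raj converges at the rate $M^{-1/2}$ in the number of bits $M$, and its limit only resembles the Laplacian kernel. Known alternatives remove the bias but keep this rate. We construct a data-independent one-bit hash that is exactly unbiased on all of $\mathbb R^N$. It retains the Hoeffding guarantee in every dimension, and in fixed dimension its uniform error over a region of $V$ unit cubes is $\sqrt V/M$, up to logarithms. Accuracy $\varepsilon$ on a bounded set therefore costs about $\varepsilon^{-1}$ bits instead of $\varepsilon^{-2}$. We prove that this exponent is optimal, that unbiased hashes can attain it exactly when $N=o(\log M)$, and that the factor $\sqrt V$ is necessary for grid-based hashes.

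***Index Terms*—** Laplacian Kernel, Binary Embedding, Random Features, Discrepancy, Lower Bounds

## 1. INTRODUCTION AND RELATED WORK

Kernel machines such as Support Vector Machines (SVMs) are standard classifiers for audio and image features, but the kernel matrix becomes expensive on large datasets. Random features [2] replace the kernel by an inner product of $M$ components. Keeping one bit per component [3, 4] saves further storage and turns the inner product into a Hamming distance. The basic question is how many bits a given accuracy requires.

For the Laplacian kernel $K(\mathbf x,\mathbf y)=\exp(-\pi\gamma\|\mathbf x-\mathbf y\|_1)$, Jiménez, Elizalde and Raj [1] pass Cauchy projections through a square wave. They prove that the expected inner product of two hashes is $\frac8{\pi^2}\sum_{i\text{ odd}}K^i/i^2$, which lies between $\frac8{\pi^2}K$ and $K$. They also show that $O(\varepsilon^{-2}\log(n/\eta))$ bits approximate this series within $\varepsilon$ on $n$ points, with probability $1-\eta$.

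The bias is known to be removable. One option is to leave one of the two vectors unquantized [5]. Another is to use a random partition whose collision probability is $K$ [2, 7, 8, 9] and give each cell a random sign, as in [6]. However, $M$ independent unbiased bits have variance $(1-K^2)/M$, so order $\varepsilon^{-2}$ bits are still needed. Better quantizers [10, 11, 12] reduce the error added by rounding, but they inherit the sampling error of independent Fourier features.

The closest results beyond this rate use quasi-Monte Carlo features [13, 14, 15]. In [14, 15] the error is $1/M$ up to logarithms, with real-valued components. For Fourier features this rate is proved under a tail condition that the Cauchy distribution violates. Those papers also treat the kernel $\min(s,t)$, from which a change of variables gives Laplacian features on a box. These features are again real-valued, and the resulting constant is exponential in the side length. To our knowledge, no one-bit hash for the Laplacian kernel was known to improve on the exponent $1/2$.

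In this paper we reach the exponent $1$ with one bit per component, no bias, and a square-root dependence on the volume. We design a partition with collision probability exactly $K$ that is determined by a few threshold tests per coordinate. We sample $M$ such partitions with a digital net [16], and we choose the signs of their cells with the Gram–Schmidt walk [17, 18]. Vector balancing has been used before to select data points for kernel sums [19]. Here it cancels the accidental agreements between the signs of different cells.

Section 2 presents the scheme and its guarantees, and Section 3 gives lower bounds. Section 4 compares the results with earlier work and states their limits. Section 5 concludes.

## 2. METHODS

This section builds the hash and states the main theorem. All proofs are in the Appendix. After multiplying the inputs by $\pi\gamma/\ln2$, we may assume that
$$K(\mathbf x,\mathbf y)=2^{-\|\mathbf x-\mathbf y\|_1}.$$

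A *unit cube* is a set $\mathbf c+[0,1)^N$ with $\mathbf c\in\mathbb Z^N$. Fix any enumeration $\mathbf c_1,\mathbf c_2,\dots$ of $\mathbb Z^N$, and let $\mathcal X_V$ be the union of the first $V$ unit cubes. The default order is by increasing $\|\mathbf c\|_\infty$. It uses no information about the data, and it gives $[-R,R]^N\subset\mathcal X_V$ for $V=(2\lceil R\rceil+1)^N$.

A random variable $X$ is *$a$-subgaussian* if $\mathbb Ee^{\theta X}\le e^{a^2\theta^2/2}$ for all real $\theta$. It then satisfies $\mathbb EX=0$, $\mathbb EX^2\le a^2$ and $\mathbb P(|X|\ge at)\le2e^{-t^2/2}$.

### 2.1. A Balanced Hashing Scheme

We begin by partitioning the line. A discrete version of random binning [2] marks a periodic set of unit intervals, and two threshold tests cut each marked interval into at most three pieces.

**Definition (labels).** Let $w,u_0,v_0,u_1,v_1$ be infinite binary strings. Using a fixed prefix code, decode from $w$ a period $p\ge1$, an offset $o\in\{0,\dots,p-1\}$ and two bits $b_0,b_1$. The codeword of $(p,o,b_0,b_1)$ has length $p+3$. Since $\sum_p4p\,2^{-p-3}=1$, such a code exists, and decoding a uniform $w$ ends almost surely.

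The integers $o+jp$, $j\in\mathbb Z$, are *marked*. The integer $o+jp$ uses the triple $(u,v,b)=(u_r,v_r,b_r)$ with $r=j\bmod2$. For $\tau\in[0,1)$ put
$$f(\tau)=2^\tau-1,\qquad g(\tau)=2-2^{1-\tau},\qquad \alpha=\mathbf 1[u<f(\tau)],\qquad\beta=\mathbf 1[v<g(\tau)].$$
Strings are compared lexicographically with binary expansions that do not end in all ones. We classify $\tau$ as follows.

| $(\alpha,\beta)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| class | left | middle | right | left if $b=0$, right if $b=1$ |

Write $t=i+\tau$ with $i=\lfloor t\rfloor$, and let $a$ be the largest marked integer with $a\le i$. If $a<i$, the *label* of $t$ is $2a+1$. If $a=i$, the label is $2(a-p)+1$, $2a$ or $2a+1$ when $\tau$ is left, middle or right, respectively.

A *seed* $\omega$ consists of five strings for each of the $N$ coordinates. Labelling each coordinate gives a map $\lambda_\omega:\mathbb R^N\to\mathbb Z^N$.

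**Proposition 1.** *For a uniform seed and all $\mathbf x,\mathbf y\in\mathbb R^N$,*
$$\mathbb P\big(\lambda_\omega(\mathbf x)=\lambda_\omega(\mathbf y)\big)=K(\mathbf x,\mathbf y).$$

The advantage of this partition is that its collision events have short descriptions. A *shape* is a list of $5N$ nonnegative integers, and its *depth* is their sum. A *cylinder* of that shape is a set of seeds obtained by fixing prefixes of those lengths. A cylinder of depth $d$ has probability $2^{-d}$. For $M\ge2$ set
$$m=\lceil\log_2M\rceil,\quad D=\binom{m+5N}{5N},\quad T=128^N\binom{m+6N}{6N},\quad B=2^N\binom{2m+N}{N},$$
and let $A=7(m+1)DT\sqrt B$. There are $D$ shapes of depth at most $m$, and at most $B$ integer vectors of $\ell_1$ norm at most $2m$.

**Proposition 2.** *For all $\mathbf x,\mathbf y$, the seed space can be partitioned into at most $T$ cylinders of depth at most $m$ with the following property. On each cylinder of depth less than $m$, the labels $\lambda_\omega(\mathbf x)$ and $\lambda_\omega(\mathbf y)$ are constant, and they lie within $\ell_1$ distance $2m$ of $2\lfloor\mathbf x\rfloor$ and $2\lfloor\mathbf y\rfloor$, respectively.*

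The number $T$ does not depend on where the points lie. Collisions are therefore counted accurately everywhere once the seeds are spread evenly over the cylinders. A standard digital net argument (see [16]) provides such seeds.

**Proposition 3.** *There are random seeds $\omega_1,\dots,\omega_M$, each uniformly distributed, such that every cylinder $Z$ of depth $d\le m$ always satisfies*
$$\big|\#\{k:\omega_k\in Z\}-M2^{-d}\big|\le4D.$$

It remains to turn labels into bits. Independent signs would bring back an error of order $M^{-1/2}$. We use instead the algorithm of Bansal, Dadush, Garg and Lovett [17], with the constant proved by Harshaw, Sävje, Spielman and Zhang [18].

**Gram–Schmidt walk [17, 18].** *Given vectors $\mathbf a_1,\dots,\mathbf a_M$ of Euclidean norm at most $1$, one can sample $\sigma\in\{-1,1\}^M$ in polynomial time so that $\langle\mathbf z,\sum_k\sigma_k\mathbf a_k\rangle$ is $\|\mathbf z\|_2$-subgaussian for every $\mathbf z$.*

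**Definition (hash).** Suppose first that $A\le\sqrt M$, and take the seeds of Proposition 3. List the labels as $\mu_1,\mu_2,\dots$, beginning with those within $\ell_1$ distance $2m$ of $2\mathbf c_1$, then the new ones within distance $2m$ of $2\mathbf c_2$, and so on. The list covers $\mathbb Z^N$, because $A\le\sqrt M$ forces $N\le m$.

For $i=1,2,\dots$, draw $\sigma^i\in\{-1,1\}^M$ by running the walk, with fresh randomness, on the vectors
$$\mathbf a_k=\left(\sqrt{\frac m{m+1}}\;\mathbf e_k,\ \left(\frac{\sigma^j_k\,\mathbf 1[\omega_k\in Z]}{(m+1)\sqrt{jD}}\right)_{j,Z}\right).\tag{1}$$
Here $\mathbf e_k$ is the $k$-th basis vector of $\mathbb R^M$, the index $j$ runs from $1$ to $\min(i-1,M)$, and $Z$ runs over the cylinders of depth at most $m$. Define
$$H(\mathbf x)_k=\frac{\sigma^i_k}{\sqrt M},\qquad\text{where }\mu_i=\lambda_{\omega_k}(\mathbf x).$$
If $A>\sqrt M$, use the same formula with any list of the labels, independent uniform seeds and independent uniform signs.

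Each seed lies in $D$ of the cylinders in (1), and $\sum_{j\le M}1/j\le m+1$, so $\|\mathbf a_k\|_2\le1$. The second block of (1) balances each new label against the earlier ones. The first block, a device taken from [18], preserves the concentration of independent signs.

Write
$$\mathcal E(\mathbf x,\mathbf y)=\langle H(\mathbf x),H(\mathbf y)\rangle-K(\mathbf x,\mathbf y),\qquad L=2+\frac{\log_2M}N.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Lambda=L^{CN}$, for all integers $N\ge1$, $M\ge2$ and $V\ge1$.*

*(a) For all $\mathbf x,\mathbf y\in\mathbb R^N$,*
$$\mathbb E\langle H(\mathbf x),H(\mathbf y)\rangle=K(\mathbf x,\mathbf y),$$
*and $\mathcal E(\mathbf x,\mathbf y)$ is $\sqrt{(1+2/m)/M}$-subgaussian.*

*(b) For all $\mathbf x\in\mathcal X_V$ and $\mathbf y\in\mathbb R^N$, the error $\mathcal E(\mathbf x,\mathbf y)$ is $(\Lambda\sqrt V/M)$-subgaussian.*

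*(c) For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sup_{\mathbf x,\mathbf y\in\mathcal X_V}|\mathcal E(\mathbf x,\mathbf y)|\le\frac{\Lambda\sqrt{V\ln(2/\eta)}}M.$$

The hash does not depend on $V$, so one construction serves all the regions $\mathcal X_V$. For fixed $N$, the factor $\Lambda$ is polylogarithmic in $M$. Part (a) with a union bound, together with part (c), gives a statement in the form used in [1].

**Corollary 1.** *For any $n$ points in $\mathcal X_V$, all their Laplacian kernel values are approximated within $\varepsilon$, with probability at least $1-\eta$, whenever*
$$M\ \ge\ \min\left\{\frac{2+4/m}{\varepsilon^2}\ln\frac{n^2}\eta,\ \ \frac{\Lambda\sqrt{V\ln(2/\eta)}}\varepsilon\right\}.$$

The first term is the Hoeffding bound up to a factor $1+o(1)$. The second is linear in $1/\varepsilon$, apart from $\Lambda$, and does not involve $n$.

### 2.2. Bit Representation and Cost

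A hash is stored as the $M$ signs of $H(\mathbf x)$. If two hashes differ in $d$ positions, their inner product is $1-2d/M$. Comparison thus takes an XOR and a bit count, as in [1].

Hashing a point takes $O(NM)$ arithmetic operations and comparisons, plus $M$ sign lookups. When the walk is used, the seeds and $\sigma^1,\dots,\sigma^M$ are prepared in expected time polynomial in $M$. Given these, the remaining sign vectors are independent. Each can be drawn and stored when its label first appears.

### 2.3. Application to SVM

Consider a fixed decision function $\sum_i\alpha_iK(\mathbf x_i,\mathbf y)$ with support vectors in $\mathcal X_V$. By Theorem 1(b), its hashed version has a $(\|\alpha\|_1\Lambda\sqrt V/M)$-subgaussian error at every query $\mathbf y\in\mathbb R^N$. For queries in $\mathcal X_V$, part (c) covers all coefficient vectors at once, including those learned from the hashes.

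If the $n$ training points are known in advance, we can list their unit cubes first, so that $V\le n$. In fixed dimension, about $\sqrt n/\varepsilon$ bits then suffice however widely the points are spread.

## 3. LOWER BOUNDS

In this section $H$ is an arbitrary random map from a region $\mathcal X$ to $\{\pm1/\sqrt M\}^M$, with $M\ge3$. We measure it by
$$\operatorname{rms}(H)=\sup_{\mathbf x,\mathbf y\in\mathcal X}\big(\mathbb E\,\mathcal E(\mathbf x,\mathbf y)^2\big)^{1/2}.$$
On any union of $V$ unit cubes, listed first, Theorem 1 achieves $\operatorname{rms}(H)\le\min\{\sqrt{3/M},\Lambda\sqrt V/M\}$.

### 3.1. Dependence on the Hash Size and the Dimension

**Theorem 2.** *Let $\mathcal X=[0,1)^N$.*

*(a) Every hash has $\operatorname{rms}(H)\ge1/M$.*

*(b) Every unbiased hash has $\operatorname{rms}(H)\ge2^{-5N-3}L^{(N-1)/2}/M$.*

*(c) If $N\ge3\log_2(4M)$, every hash has $\operatorname{rms}(H)\ge1/(2\sqrt M)$.*

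Part (b) adapts Roth's orthogonal function method [20], and part (c) follows from Welch's bound [21]. Combining the upper and lower bounds locates the dimension at which the fast rate is lost.

**Corollary 2.** *For $N\ge2$ and $L$ above an absolute constant, the optimal rms error of an unbiased hash on the unit cube is $L^{\Theta(N)}/M$. As $M\to\infty$ with $N=N(M)$, the optimal unbiased error is $M^{-1+o(1)}$ if and only if $N=o(\log M)$.*

### 3.2. Dependence on the Volume

**Definition.** Let $N\ge2$, and let $\mathcal X=[0,1)\times\mathcal Y$, where $\mathcal Y$ is a union of $V$ unit cubes of $\mathbb R^{N-1}$. We call $H$ a *grid hash of rate $\kappa\ge1$* if there are random finite sets $P_1,\dots,P_M\subset[0,1)$ with $\mathbb E\sum_k|P_k|\le\kappa M$ and the following property. For every $\mathbf z\in\mathcal Y$, the function $t\mapsto H(t,\mathbf z)_k$ is constant on each closed interval that misses $P_k$.

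Our scheme is a grid hash of rate $1$. So is random binning, however its grids are coupled and its signs are chosen.

**Theorem 3.** *Let $\mathcal X$ be a union of $V\le M$ unit cubes.*

*(a) Every hash has $\operatorname{rms}(H)\ge3^{-N}V/(10M^{3/2})$.*

*(b) In the setting of the definition, every grid hash of rate $\kappa$ has $\operatorname{rms}(H)\ge3^{-N}\sqrt V/(27\kappa M)$.*

By (a), in fixed dimension the rate $M^{-1/2}$ cannot be improved once $V$ reaches $M$. Up to logarithms, this is where the two bounds of Theorem 1 meet. By (b), the rate $\sqrt V/M$ is optimal among grid hashes for every $V\le M$.

## 4. DISCUSSION

Table 1 compares the guarantees on a fixed bounded region in fixed dimension.

| Method | Component | Unbiased | Error against $K$ |
|---|---|---|---|
| Cauchy hash [1] | one bit | no | does not tend to $0$ |
| Random binning with random signs [2, 6] | one bit | yes | $\Theta(M^{-1/2})$ |
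| Scrambled Fourier features [15, Thm. 2.5] | real | yes | $o(M^{-1/2})$ for each pair |
| **Theorem 1** | **one bit** | **yes** | $\operatorname{polylog}(M)/M$, uniformly |
| Lower bound, Theorem 2(a) | one bit | either | at least $1/M$ |

**Table 1.** Approximation of the Laplacian kernel with $M$ components.

The improvement is asymptotic. Our constants are large, and we make no experimental claim. For the 6,553-dimensional features of [1] and any practical $M$, our scheme reduces to independent unbiased bits. Theorem 2(c) shows that, in that regime, no hash improves their worst-case rms error on the unit cube by more than a factor of two.

Two gaps remain. We determine the exponent of $L$ only up to a constant factor. Also, for hashes that are not grid-based and for $1\ll V\ll M$, we only place the optimal error between $\max\{1/M,\,V/M^{3/2}\}$ and $\sqrt V/M$, up to logarithms and constants depending on $N$.

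## 5. CONCLUSIONS

We gave an exactly unbiased one-bit hash for the Laplacian kernel whose bits are chosen jointly. It keeps the guarantee of independent hashing in every dimension. On bounded sets in fixed dimension, it lowers the number of bits from order $\varepsilon^{-2}$ to $\varepsilon^{-1}$ times a polylogarithmic factor, and no one-bit hash can use fewer than $\varepsilon^{-1}$ bits on the unit cube.

## APPENDIX: PROOFS

### A.1. Proof of Proposition 1

The coordinates are independent, so it suffices to treat $N=1$. Each pair $(p,o)$ has probability $2^{-p-1}$, and $b_0,b_1$ are independent fair bits, independent of $(p,o)$. For $r\ge0$, a given run of $r$ consecutive integers is unmarked with probability
$$\sum_{p>r}(p-r)2^{-p-1}=2^{-r}.\tag{2}$$

In a marked interval, $\alpha$ and $\beta$ are nondecreasing in $\tau$. For $b=0$, the left set is $\{\alpha=0\}$ and the right set is $\{\alpha=\beta=1\}$. For $b=1$, they are $\{\alpha=\beta=0\}$ and $\{\beta=1\}$. In both cases the left set is an initial segment and the right set is a final segment. Substituting the formulas for $f$ and $g$ gives
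$$\mathbb P(\tau\text{ left})=(1-f)(1-g/2)=1-g(\tau),\qquad\mathbb P(\tau\text{ right})=g\,(1+f)/2=f(\tau).$$
For $\tau\le\tau'$, both points are middle with probability $f(\tau)(1-g(\tau'))$.

Let $t=i+\tau\le t'=i'+\tau'$, and put
$$\Pi=1+f(\tau)+\big(1-g(\tau')\big)+f(\tau)\big(1-g(\tau')\big)=\big(1+f(\tau)\big)\big(2-g(\tau')\big)=2^{1+\tau-\tau'}.$$

Suppose $i=i'$. The labels agree exactly when $i$ is unmarked, or $i$ is marked and the two points have the same class. By (2), $i$ is marked with probability $1/2$. The collision probability is therefore $\Pi/2=2^{t-t'}$.

Suppose $i<i'$, and let $r=i'-i-1$. The labels agree exactly when these three conditions hold:

- the $r$ integers between $i$ and $i'$ are unmarked;
- $i$ is unmarked or $\tau$ is right;
- $i'$ is unmarked or $\tau'$ is left.

By (2) and inclusion–exclusion, each of the four marking patterns of $(i,i')$ occurs together with the first condition with probability $2^{-r-2}$. If both $i$ and $i'$ are marked, they are consecutive marked integers and use independent triples. The collision probability is therefore $2^{-r-2}\Pi=2^{t-t'}$. ∎

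### A.2. Proof of Proposition 2

Compute the two labels by reading digits one at a time. Each string is read from left to right, and digits already read are remembered. This defines a binary decision tree whose nodes at depth $d$ are cylinders of depth $d$. For each coordinate, the procedure decodes $w$ and then makes at most four comparisons.

The decoding tree has at most $8(d+1)$ nodes at depth $d$. This is clear for $d\le3$. For $d\ge4$, these nodes have total probability $\mathbb P(p\ge d-3)=(d-2)2^{3-d}$, and each has probability $2^{-d}$.

A comparison ends at the first digit that differs from the threshold. Its tree therefore has at most two nodes at each depth, whatever was read before.

When one stage is attached at the leaves of another, the node counts by depth are bounded by the convolution of the bounds for the two stages. Hence the generating function of the whole tree is bounded, coefficient by coefficient, by
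$$\left(\frac8{(1-z)^2}\right)^N\left(\frac2{1-z}\right)^{4N}=\frac{128^N}{(1-z)^{6N}}.$$
The coefficients up to $z^m$ sum to $T$.

Cut the tree at depth $m$ and take its leaves as the partition. At a leaf of depth less than $m$, the computation has finished, so both labels are constant. All $N$ codewords have then been read, so the periods satisfy $\sum_jp_j\le m$. In coordinate $j$, the label of any $t$ is within $2p_j$ of $2\lfloor t\rfloor$. Summing over $j$ gives the distance bound. ∎

### A.3. Proof of Proposition 3

Choose an integer $t$ with $2D\le2^t<4D$. For each string $r\le5N$ and each position $i\le m$, draw an independent uniform vector $\mathbf g_{r,i}\in\mathbb F_2^{m+t}$.

A shape of depth $d\le m$ selects $d$ of these vectors. Their restrictions to the first $d+t$ coordinates are linearly dependent with probability at most $2^d2^{-d-t}=2^{-t}$. With probability at least $1/2$, they are therefore independent for all $D$ shapes. Fix such a choice, which can be verified by Gaussian elimination, and set $\mathbf g_{r,i}=0$ for $i>m$.

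Let $\zeta$ be a uniform seed. Let $\mathbf k\in\mathbb F_2^{m+t}$ list the binary digits of $k-1$, least significant first. Define digit $i$ of string $r$ of $\omega_k$ to be $\zeta_{r,i}+\langle\mathbf g_{r,i},\mathbf k\rangle$ modulo $2$. Each $\omega_k$ is then uniform.

Split the values of $k-1$ into consecutive blocks of length $2^{d+t}$, starting at $0$. By linear independence, a complete block puts exactly $2^t$ seeds in each cylinder of depth $d$. For a final incomplete block, both the number of seeds in the cylinder and $2^{-d}$ times the block length lie in $[0,2^t]$. The total deviation is thus at most $2^t<4D$. ∎

### A.4. Proof of Theorem 1

We have $\binom{a+b}b\le(e(1+a/b))^b$, $1+m/N\le L$ and $m+1\le(1+m/N)^N$. Hence
$$D\le(eL)^{5N},\qquad T\le128^N(eL)^{6N},\qquad B\le(4eL)^N,\qquad m+1\le L^N.$$
Since $L\ge2$, we can fix an absolute constant $C$ such that $\Lambda\ge4A^2$.

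We use two standard facts. A mean-zero variable with values in an interval of length $2a$ is $a$-subgaussian, by Hoeffding's lemma. A sum of $a_i$-subgaussian variables is $(\sum_ia_i)$-subgaussian under any dependence, by Hölder's inequality.

**The independent case.** Let $A>\sqrt M$. By Proposition 1, the products $MH(\mathbf x)_kH(\mathbf y)_k$ are independent signs with mean $K(\mathbf x,\mathbf y)$. Thus $\mathcal E$ is $M^{-1/2}$-subgaussian, which gives (a). Since $\Lambda>4M$, part (b) follows as well, and part (c) follows from $|\mathcal E|\le2$. From now on assume $A\le\sqrt M$.

**Consequences of the walk.** Condition on the seeds and on $\sigma^1,\dots,\sigma^{i-1}$. The first block of (1) shows that, for every $\mathbf z\in\mathbb R^M$,
$$\langle\mathbf z,\sigma^i\rangle\ \text{ is }\ \sqrt{1+1/m}\,\|\mathbf z\|_2\text{-subgaussian}.\tag{3}$$
Moreover, for $j<i$ and any cylinder $Z$ of depth at most $m$,
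$$S(Z,j,i):=\sum_{k:\,\omega_k\in Z}\sigma^j_k\sigma^i_k\ \text{ is }\ (m+1)\sqrt{jD}\text{-subgaussian}.\tag{4}$$
For $j\le M$, this comes from coordinate $(j,Z)$ of (1). For $j>M$, it follows from (3), because $\sqrt{2M}\le(m+1)\sqrt{jD}$. Averaging shows that (4) also holds unconditionally.

**Part (a).** Let $\mathcal C$ be the set of seeds for which the labels of $\mathbf x$ and $\mathbf y$ agree. Write $M\mathcal E=X+Y$, where
$$X=\#\{k:\omega_k\in\mathcal C\}-M\,\mathbb P(\mathcal C),\qquad Y=\sum_{k:\,\omega_k\notin\mathcal C}MH(\mathbf x)_kH(\mathbf y)_k.$$
Here we used Proposition 1. Since each seed is uniform, $\mathbb EX=0$.

Split $X$ over the cylinders of Proposition 2. A cylinder of depth less than $m$ is contained in $\mathcal C$ or disjoint from it, so by Proposition 3 it contributes at most $4D$ in absolute value. A cylinder of depth $m$ has probability at most $1/M$ and contains at most $4D+1$ seeds, so it contributes at most $5D$. Therefore
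$$|X|\le5DT\le\frac A{m+1}\le\sqrt{M/m},$$
and $X$ is $\sqrt{M/m}$-subgaussian.

Now condition on the seeds. Let $J_i$ be the set of $k$ for which the two labels differ and the later one in the list is $\mu_i$. These sets are disjoint, and only finitely many are nonempty. The part of $Y$ indexed by $J_i$ equals $\langle\mathbf z,\sigma^i\rangle$, where $\mathbf z$ depends only on earlier signs and $\|\mathbf z\|_2^2=|J_i|$. Applying (3) successively, from the largest $i$ downward, gives
$$\mathbb E\big[e^{\theta Y}\mid\omega_1,\dots,\omega_M\big]\le e^{\theta^2M(1+1/m)/2}.$$
Since $X$ depends only on the seeds, $\mathbb Ee^{\theta(X+Y)}\le e^{\theta^2M(1+2/m)/2}$. This proves the subgaussian bound, and hence also unbiasedness.

**Part (b).** Split all of $M\mathcal E$ over the same cylinders, which depend only on $\mathbf x$ and $\mathbf y$. There are three kinds of contribution.

- A cylinder of depth less than $m$ with equal labels contributes at most $4D$ in absolute value.
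- A cylinder of depth $m$ contributes at most $4D+2\le6D$ in absolute value.
- A cylinder $Z$ of depth less than $m$ with distinct labels $\mu_{j_Z},\mu_{i_Z}$, where $j_Z<i_Z$, contributes exactly $S(Z,j_Z,i_Z)$.

Hence
$$M\mathcal E(\mathbf x,\mathbf y)=W+\sum_ZS(Z,j_Z,i_Z),\qquad|W|\le6DT,\tag{5}$$
with at most $T$ terms in the sum. By part (a) and (4), $\mathbb EW=0$.

If $\mathbf x\in\mathcal X_V$, Proposition 2 places its label on each such $Z$ among the first $VB$ labels. Thus $j_Z\le VB$. By (4) and (5), $M\mathcal E$ is subgaussian with parameter
$$6DT+T(m+1)\sqrt{VBD}\le A\sqrt V\le\Lambda\sqrt V.\tag{6}$$

**Part (c).** If $V>M^2$, the claim follows from $|\mathcal E|\le2$, so let $V\le M^2$. For $\mathbf x,\mathbf y\in\mathcal X_V$, every term of (5) has $j_Z<i_Z\le VB$.

There are at most $2^mD\le2MD$ cylinders of depth at most $m$. Also $DB^2\le A^4\le M^2$. The number of triples $(Z,j,i)$ with $j<i\le VB$ is therefore at most $MDV^2B^2\le M^7$.

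Put $s=4\sqrt{m\ln(2/\eta)}\ge1$. By (4), each triple satisfies
$$\mathbb P\Big(|S(Z,j,i)|>s(m+1)\sqrt{VBD}\Big)\le2(\eta/2)^{8m}\le\eta M^{-7}.$$
With probability at least $1-\eta$, none of these events occurs. Then (5) and (6) give, simultaneously for all $\mathbf x,\mathbf y\in\mathcal X_V$,
$$M|\mathcal E(\mathbf x,\mathbf y)|\le sA\sqrt V\le4A^2\sqrt{V\ln(2/\eta)}\le\Lambda\sqrt{V\ln(2/\eta)}.\qquad∎$$

### A.5. Proofs of Theorem 2 and Corollary 2

We use the inequalities $h/2\le1-2^{-h}\le h$ for $0\le h\le1$.

**Part (a).** Choose two points with $K=1-1/M$. The inner product of their hashes is either $1$ or at most $1-2/M$.

**Part (b).** Let $Q=\sqrt MH$ and $G(\mathbf x)=\langle Q(\mathbf x),Q(\mathbf 0)\rangle$. Choose an integer $J$ with $2\cdot4^NM\le2^J<4^{N+1}M$. Put $\delta=2^{-J}$ and $\Gamma=\{0,\delta,\dots,1-\delta\}^N$. Define the mixed difference
$$\Delta_{\mathbf h}\phi(\mathbf x)=\sum_{\mathbf s\in\{0,1\}^N}(-1)^{s_1+\dots+s_N}\phi(x_1+s_1h_1,\dots,x_N+s_Nh_N).$$
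Call it *elementary* if $\mathbf h=(\delta,\dots,\delta)$ and all its points lie in $\Gamma$. An elementary difference of $Q$ is an integer vector, so unbiasedness gives
$$\mathbb P\big(\Delta_{\mathbf h}Q(\mathbf x)\ne0\big)\le\mathbb E\|\Delta_{\mathbf h}Q(\mathbf x)\|_2^2=M\big(2-2^{1-\delta}\big)^N\le M(2\delta)^N.\tag{7}$$

Take positive integers $l_1,\dots,l_N$ with sum $J$, and set $h_j=2^{-l_j}$. Let $I\subset[0,1)^N$ be a half-open dyadic box with sides $2h_j$, so that its volume is $|I|=2^{N-J}$. Let $I^-$ be its lower corner box, with sides $h_j$. Define $U_I$ as the average of $\Delta_{\mathbf h}G$ over $I^-\cap\Gamma$. Since
$$\mathbb E\Delta_{\mathbf h}G(\mathbf x)=M\prod_j2^{-x_j}(1-2^{-h_j}),$$
we have $\mathbb EU_I\ge M4^{-N}2^{-J}\ge4^{-2N-1}$.

For $\mathbf x\in I^-\cap\Gamma$, the vector $\Delta_{\mathbf h}Q(\mathbf x)$ telescopes into elementary differences whose points lie in $I$. There are at most $|I|\delta^{-N}$ such differences, and $U_I=0$ if they all vanish. By (7),
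$$\mathbb P(U_I\ne0)\le M2^N|I|=M4^N2^{-J}\le\tfrac12.$$
Consequently $\operatorname{Var}U_I\ge\frac12(\mathbb EU_I)^2\ge2^{-8N-5}$.

Let $\psi_I$ be the product Haar function of $I$, with values $\pm1$ on $I$ and value $1$ on $I^-$. Under the uniform measure on $\Gamma$, these functions are orthogonal over all choices of $(l_j)$ and $I$, and $\|\psi_I\|^2=|I|$. The function $F=G-\mathbb EG=M\mathcal E(\cdot,\mathbf 0)$ satisfies
$$\langle F,\psi_I\rangle=|I|\,2^{-N}(U_I-\mathbb EU_I).$$
There are $\binom{J-1}{N-1}$ choices of $(l_j)$, and for each the boxes have total volume $1$. Bessel's inequality yields
$$M^2\operatorname{rms}(H)^2\ge\mathbb E\|F\|^2\ge\sum_I|I|\,4^{-N}\operatorname{Var}U_I\ge2^{-10N-5}\binom{J-1}{N-1}.$$
Finally, $J-1\ge2N+\log_2M=NL$, so $\binom{J-1}{N-1}\ge L^{N-1}$.

**Part (c).** Consider the $n=2^N$ points of $\{0,\frac12\}^N$. The Gram matrix of their hashes has trace $n$ and rank at most $M$, so its Frobenius norm is at least $n/\sqrt M$. Their kernel matrix has Frobenius norm $n(3/4)^{N/2}\le n/(2\sqrt M)$, because $(3/4)^3<1/2$. The difference thus always has Frobenius norm at least $n/(2\sqrt M)$. Averaging its squared entries proves the claim. ∎

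**Corollary 2.** The upper bounds follow from Theorem 1(b) with $V=1$, since $N\log L=o(\log M)$ when $N=o(\log M)$.

For $N\ge2$ and $L\ge2^{52}$, Theorem 2(b) gives
$$M\operatorname{rms}(H)\ge2^{-6.5N}L^{N/4}\ge L^{N/8}.$$
Now suppose that $N\ge c\log_2M$ along a subsequence, where we may assume $0<c\le2^{-52}$. Restrict the hash to a face of dimension $\lfloor c\log_2M\rfloor$. The same bound gives $\operatorname{rms}(H)\ge M^{-1+c}/2$ for large $M$ in that subsequence. ∎

### A.6. Proof of Theorem 3

We use two facts from linear algebra. First, for $0<\rho<1$, the matrix $(\rho^{|i-j|})$ has all eigenvalues at least $(1-\rho)/(1+\rho)$, the minimum of its Fourier symbol. Such lower bounds multiply under tensor products and pass to principal submatrices. Second, suppose that a symmetric $n\times n$ matrix has all eigenvalues at least $\xi>0$. By the Eckart–Young theorem, its squared Frobenius distance from every matrix of rank at most $n/2$ is at least $n\xi^2/2$.

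**Part (a).** Let $q=\lceil2M/V\rceil\le3M/V$. The region contains $n=qV\in[2M,3M]$ points of $q^{-1}\mathbb Z\times\mathbb Z^{N-1}$. Their kernel matrix has all eigenvalues at least $\xi=3^{1-N}/(4q)$. The Gram matrix of their hashes has rank at most $M\le n/2$. Hence $n^2\operatorname{rms}(H)^2\ge n\xi^2/2$, and
$$\operatorname{rms}(H)\ge\frac{3^{1-N}V}{12M\sqrt{6M}}\ge\frac{3^{-N}V}{10M^{3/2}}.$$

**Part (b).** Let $q=\lceil4\kappa M/V\rceil\le5\kappa M/V$ and $h=1/(2q)$. The intervals $[i/q,\,i/q+h]$, $0\le i<q$, are disjoint. For one of them, say $[a,a+h]$, the expected number of sets $P_k$ that meet it is at most $\kappa M/q\le V/4$. By Markov's inequality, with probability at least $1/2$, at most $V/2$ of the sets meet it.

On this event, the $V$ vectors
$$H(a+h,\mathbf z)-H(a,\mathbf z),\qquad\mathbf z\in\mathcal Y\cap\mathbb Z^{N-1},$$
are supported on a common set of at most $V/2$ coordinates. Their Gram matrix then has rank at most $V/2$.

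Compare this Gram matrix with the matrix of entries $2(1-2^{-h})2^{-\|\mathbf z-\mathbf z'\|_1}$, whose eigenvalues are at least $h3^{1-N}$. Each entry of the difference is a signed sum of four values of $\mathcal E$, so its second moment is at most $16\operatorname{rms}(H)^2$. It follows that
$$16V^2\operatorname{rms}(H)^2\ge\frac12\cdot\frac V2\cdot h^2\,9^{1-N}.$$
Since $h\ge V/(10\kappa M)$, we conclude that
$$\operatorname{rms}(H)\ge\frac{3^{1-N}\sqrt V}{80\kappa M}\ge\frac{3^{-N}\sqrt V}{27\kappa M}.\qquad∎$$
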